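# How much stochastic expansion and replay does a perceptron need to reach the Bayes limit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural circuit can recruit extra neurons while it learns and discard them afterwards. Steinberg, Advani and Sompolinsky showed that this helps a max-margin perceptron learn from a noisy teacher, even when the added neurons fire independently of the stimulus. We ask how close such a student can come to the Bayes error. We keep their Gaussian inputs, teacher and label noise, work in the thermodynamic limit, and allow arbitrary input-independent activity in the added units. An example may also be replayed with different activity. With unrestricted replay, the pruned student can come arbitrarily close to the Bayes error if and only if it has at least one added neuron per training example. With $k$ presentations per example on average and any number of neurons, the smallest excess error is $e^{-\Theta(k)}$. In particular, no input-independent expansion is Bayes optimal in the original setting of one presentation per example.

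## I. INTRODUCTION

Neural circuits overproduce synapses and later remove many of them. Steinberg, Advani and Sompolinsky [1] proposed that this transient structure helps learning. They added units to a perceptron, trained it by margin maximization on noisy labels, and pruned the added units. Generalization improved even for a *stochastic* expansion, whose activity is Gaussian noise unrelated to the stimulus. They explained the effect by a correspondence with slack regularization.

Independent Gaussian activity is only one possibility. The added units could be sparse, correlated across examples, or active differently each time a stimulus recurs. In this work we optimize over all of these choices. The learning rule remains margin maximization followed by pruning, and the benchmark is the Bayes error [2,3].

Two resources turn out to matter. The first is the number of added neurons. When replay is unrestricted, the Bayes limit becomes accessible at exactly one neuron per example, whatever the positive noise level. The second is the number of presentations. When neurons are unrestricted, an excess error $\varepsilon$ requires $\Theta(\log(1/\varepsilon))$ presentations per example. Both lower bounds hold even if the added units have access to the labels.

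The closest earlier results concern the design of loss functions. A suitable loss reaches the Bayes error, as found by Kinouchi and Caticha [4] and Advani and Ganguli [5], and proved for classification by Aubin, Krzakala, Lu and Zdeborová [6]. Limits on losses that are sums over examples appear in Ref. [7], and limits on convex penalties in regression in Ref. [8]. Particular random feature and noise injection schemes are solved in Refs. [9,10]. These works do not determine which losses an expansion can realize, or at what cost. An arbitrary expansion also induces a loss that couples the examples and need not have a mean field limit. Our lower bounds therefore use a direct geometric argument.

Section II defines the model and states the results. Section III characterizes the Bayes student, constructs expansions that approach it, and derives the lower bounds from a volume criterion. Section IV discusses their scope. The longer proofs are in the appendices.

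## II. STOCHASTIC EXPANSIONS AND REPLAY

The teacher $w^0$ and the inputs $x^1,\dots,x^P$ are independent standard Gaussian vectors in $\mathbb R^{N_0}$. The labels are

$$y^\mu=\operatorname{sign}\left(w^0\cdot x^\mu/\sqrt{N_0}+\sigma\xi^\mu\right),\tag{2.1}$$

with independent standard Gaussian $\xi^\mu$. We fix $\sigma>0$ and let $N_0\to\infty$ with $P/N_0\to\alpha_0\in(0,\infty)$. Positive constants $c,C$ depend only on $\alpha_0$ and $\sigma$ and may change between occurrences. A subscript $B$ or $\gamma$ indicates a further dependence.

A *stochastic expansion* consists of $N_+$ added units and a finite list of $M$ *presentations* $(\mu_l,z_l)$. Presentation $l$ shows example $\mu_l$ while the added units have activity $z_l\in\mathbb R^{N_+}$. Examples may be repeated or omitted. The list may have any distribution that is independent of the teacher and the training set. The student solves

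$$(\hat w,\hat v)=\arg\min_{w,v}\ \tfrac12|w|^2+\tfrac12|v|^2\quad\text{s.t.}\quad y^{\mu_l}\left(\frac{w\cdot x^{\mu_l}}{\sqrt{N_0}}+v\cdot z_l\right)\ge1\ \ \forall l,\tag{2.2}$$

and then discards $\hat v$. If the problem is infeasible or $\hat w=0$, the student guesses and has generalization error $E_g=1/2$. Otherwise, with $R$ the cosine between $\hat w$ and $w^0$,

$$E_g=\frac1\pi\arccos\frac{R}{\sqrt{1+\sigma^2N_0/|w^0|^2}}.\tag{2.3}$$

Up to an overall scale, the stochastic model of Ref. [1] presents each example once with independent Gaussian $z_l$. Its expansion factor is $\beta=1+N_+/N_0$. Giving each example a private unit [11] yields the slack SVM with quadratic penalty.

To state the benchmark, let $\chi=\varphi/\Phi$ be the ratio of the standard normal density to its distribution function. For $0\le p\le1$ put $s_p=\sqrt{1-p+\sigma^2}$ and

$$r(p)=\frac{\alpha_0\sqrt{2/\pi}}{s_p\sqrt{1+\sigma^2}}\ \mathbb E\,\chi\!\left(Z\sqrt{\frac p{1+\sigma^2}}\right),\qquad Z\sim\mathcal N(0,1).\tag{2.4}$$

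The equation $q/(1-q)=r(q)$ has a unique solution $q\in(0,1)$ (Appendix A). The Bayes error [2,3] is

$$E_{\rm Bayes}=\frac1\pi\arccos\sqrt{\frac q{1+\sigma^2}}.\tag{2.5}$$

For each $N_0$, take the infimum of $\mathbb E E_g-E_{\rm Bayes}$ over all stochastic expansions with $N_+\le\gamma P$ and $M\le kP$. Let $\Delta_-(\gamma,k)$ and $\Delta_+(\gamma,k)$ be its lower and upper limits as $N_0\to\infty$. An argument $\infty$ removes the corresponding restriction.

**Theorem 1 (neurons).** *We have $\Delta_+(1,\infty)=0$, whereas $\Delta_-(\gamma,\infty)>0$ for every $\gamma<1$. With unrestricted replay, the critical expansion factor for Bayes-optimal learning is therefore $\beta=1+\alpha_0$.*

**Theorem 2 (presentations).** *For every $k\ge1$,*

$$c\,2^{-12k}\le\Delta_-(\infty,k)\le\Delta_+(\infty,k)\le Ce^{-ck}.\tag{2.6}$$

*The upper bound is achieved with $N_+\le kP$, at most $k$ presentations of any example, and at most four added units active in any presentation. For finite $\gamma$,*

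$$\Delta_-(\gamma,k)\ge c\left[e\left(1+\frac k{1+\gamma}\right)\right]^{-12(1+\gamma)}.\tag{2.7}$$

The lower bounds in both theorems remain valid if the expansion is a function of the label vector and independent randomness.

At $k=1$, Eq. (2.6) gives a gap that is uniform over all widths, amplitudes and activity distributions, including those that change with $N_0$. Equation (2.7) shows that the exponential rate requires a growing width. At fixed $\beta$, the gap falls no faster than a power of $k$.

## III. THEORY OF OPTIMAL EXPANSION

### A. The Bayes student

Let $X$ be the $P\times N_0$ matrix with rows $y^\mu x^\mu/\sqrt{N_0}$. The symmetry $(x^\mu,\xi^\mu)\to(-x^\mu,-\xi^\mu)$ shows that the label vector is independent of $(w^0,X)$. With probability tending to one, $\|X\|_{\rm op}\le2+\sqrt{\alpha_0}$. For vectors of any dimension we write $\|u\|=|u|/\sqrt P$ and $\langle u,u'\rangle=u\cdot u'/P$.

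Let $w^*$ be the posterior mean of the teacher. Put $g_p(\omega)=\chi(\omega/s_p)/s_p$, and define $\psi$ by

$$\psi(u)=g_q\big(u-(1-q)\psi(u)\big).\tag{3.1}$$

This is the negative derivative of the optimal loss of Refs. [5,6]. It acts on vectors coordinatewise. Finally, let $\bar w=\sqrt{qN_0}\,\hat w/|\hat w|$, with $\bar w=0$ when the student guesses.

**Lemma 1.** *The function $\psi$ is smooth and positive, with $-\sigma^{-2}<\psi'<0$ and $\psi''(u)\ge ce^{-Cu^2}$. In probability, $|w^*|^2/N_0$ and $w^*\cdot w^0/N_0$ tend to $q$, and*

$$\|w^*-X^T\psi(Xw^*)\|\to0.\tag{3.2}$$

*The empirical law of $Xw^*$ converges in the Wasserstein distance $W_2$, in probability, to a law $\nu$ with finite moments of all orders. Moreover,*

$$c\|\bar w-w^*\|^2-o(1)\le E_g-E_{\rm Bayes}\le C\|\bar w-w^*\|^2+o(1),\tag{3.3}$$

*where $o(1)\to0$ in probability, uniformly over expansions.*

Appendix A derives the lemma from published results. Equation (3.2) says that the Bayes student weights each example by a smooth, strictly convex function of its margin.

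### B. Correspondence with ranked slack regularization

We approximate these weights by letting the penalty on a slack variable depend on its rank, as in Jaeckel's rank regression [12].

Fix an integer $B\ge2$. Choose $\lfloor P/(B+1)\rfloor$ disjoint blocks of $B$ examples uniformly at random, and omit the remaining examples. Let $U_{(1)}\le\dots\le U_{(B)}$ be the order statistics of $B$ independent samples from $\nu$. Put $\theta_i=\mathbb E\psi(U_{(i)})$, so that $\theta_1\ge\dots\ge\theta_B>0$, and let $\bar\theta=\sum_i\theta_i$. For $b\in\mathbb R^B$ define

$$\rho(b)=\max_{\pi}\sum_i\theta_{\pi(i)}(b_i)_+,\tag{3.4}$$

where $\pi$ runs over permutations. For a small $\tau\in(0,1)$, our target is the objective

$$H_0(w)=\tfrac12|w|^2+\frac{\tau}{2\bar\theta}\sum_{\rm blocks}\rho(b_{\rm block})^2,\qquad b=\mathbf 1-Xw.\tag{3.5}$$

We must implement $\rho$ without knowing the labels. Assign each added unit to a block and to a *host* example in that block. Each example $\mu$ in the block hosts an entry unit. Presenting the example with only this unit active imposes $y^\mu v_\mu\ge b_\mu$. Further units are created in sequence and obey *rules*

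$$y^h\sum_{i\in O}v_i\ \ge\ \sum_{i\in I}d_i|v_i|,\qquad d_i>0.\tag{3.6}$$

Here $O$ is a nonempty set of units hosted by $h$, and the units in $I$ were created before those in $O$. A rule is equivalent to the $2^{|I|}$ inequalities $y^h\ell(v)\ge0$ with

$$\ell(v)=\sum_{i\in O}v_i+\sum_{i\in I}\pm d_iv_i.\tag{3.7}$$

This family of linear forms does not depend on the labels. Replaying example $h$ with activity $\ell/\delta$ imposes $y^h\ell(v)\ge\delta b_h$, which approaches the desired inequality for small $\delta$.

In each of the following two wirings, the least feasible value of $|v_o|$ at an output unit $o$ is $\rho(b)$.

*Narrow wiring.* Add one unit $o$ per block, with any host $h$. For each permutation $\pi$, impose

$$y^hv_o\ge\sum_\mu\theta_{\pi(\mu)}|v_\mu|.$$

The claim holds because $|v_\mu|\ge(b_\mu)_+$, with equality at $v_\mu=y^\mu(b_\mu)_+$. There are $B+1$ units per block, so $N_+\le P$.

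*Sorting wiring.* We adapt Goemans' linear relaxation of a sorting network [13]. There is a network that sorts any $B$ numbers into decreasing order with $D=O(\log B)$ layers of disjoint comparators [14]. Associate one example with each wire, and start the wires at the entry units.

At a comparator with incoming units $i,i'$, create units $j,j'$ for the larger and smaller outputs. Let the example $h$ of one of its two wires host both, and impose

$$y^hv_j\ge|v_i|,\qquad y^hv_j\ge|v_{i'}|,\qquad y^h(v_j+v_{j'})\ge|v_i|+|v_{i'}|.\tag{3.8}$$

If wire $i$ ends at unit $f_i$, let example $i$ host a unit $o_i$ with the rule

$$y^iv_{o_i}\ge|v_{o_{i-1}}|+\theta_i|v_{f_i}|.$$

The first term on the right is absent for $i=1$. The output is $o=o_B$.

Exact sorting and summation attain $|v_o|=\rho(b)$. For the converse, place the weights $\theta_{\pi(\mu)}$ on the input wires and let the network sort them. At a comparator that receives weights $\theta\ge\theta'$, Eq. (3.8) gives

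$$\theta|v_j|+\theta'|v_{j'}|\ge(\theta-\theta')\max(|v_i|,|v_{i'}|)+\theta'(|v_i|+|v_{i'}|).$$

The weighted sum of absolute values therefore never decreases along the network. Wire $i$ ends with weight $\theta_i$, so $|v_o|\ge\sum_\mu\theta_{\pi(\mu)}(b_\mu)_+$ for every $\pi$.

This wiring presents each example at most $8D+5$ times and activates at most four added units at once. It has $N_+\le(D+2)P$.

**Proposition 2.** *For either wiring, there are amplitudes depending only on $B,\alpha_0,\sigma$ for which training is always feasible and*

$$\limsup_{N_0\to\infty}\mathbb EE_g\le E_{\rm Bayes}+CB^{-1/2}.$$

The proof is in Appendix B. The narrow wiring with $B\to\infty$, together with Eq. (3.3), gives $\Delta_+(1,\infty)=0$. For large $k$, the sorting wiring allows $B\ge e^{ck}$ with $8D+5\le k$. This proves the upper bound of Theorem 2, since bounded $k$ is absorbed into $C$.

### C. Lower bounds for all stochastic expansions

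Condition on the labels and the expansion. This leaves the law of $(w^0,X)$ unchanged, even if the expansion uses the labels. Put $\zeta_l=y^{\mu_l}z_l$. For $u\in\mathbb R^P$, $\kappa>0$ and $\lambda\in\mathbb R_+^M$, define

$$a_\mu=\sum_{l:\mu_l=\mu}\lambda_l,\qquad v=\sum_l\lambda_l\zeta_l,\qquad e_l=u_{\mu_l}+\zeta_l\cdot v-\kappa.\tag{3.9}$$

Call $(u,\kappa,\lambda)$ a *state* if $e_l\ge0$ and $\lambda_le_l=0$ for all $l$. Positive multiples of states are states, and the set of states does not depend on $X$.

When the student does not guess, the rescaled Karush–Kuhn–Tucker conditions of Eq. (2.2) provide a state with

$$u=X\bar w,\qquad X^Ta=\bar w.\tag{3.10}$$

Call a state *normalized* if $a\cdot u=qN_0$ and $\|u\|\le C_0$. We choose $C_0$ so that the state (3.10) is normalized whenever $\|X\|_{\rm op}\le2+\sqrt{\alpha_0}$.

Comparing Eqs. (3.2) and (3.10) suggests that a nearly optimal student has $a\approx\psi(u)$. Because the expansion cannot anticipate $u$, it must offer such states for a large set of margin vectors.

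**Proposition 3.** *There are constants $C_1,C_2,\varepsilon_0>0$ with the following property. Fix $0<\varepsilon\le\varepsilon_0$. Let $T_\varepsilon$ be the set of vectors $u$ that occur in a normalized state with $\|a-\psi(u)\|\le C_1\varepsilon$. Let $V_\varepsilon$ be the Lebesgue volume of its open $\varepsilon$-neighborhood in the norm $\|\cdot\|$. If $V_\varepsilon\le C_2^{-P}$, then*

$$\mathbb EE_g\ge E_{\rm Bayes}+c\varepsilon^2-o(1),$$

*uniformly over such expansions.*

**Lemma 4.** *(a) For $0<\varepsilon\le\varepsilon_0$,*

$$V_\varepsilon\le C^P\varepsilon^{(P-1)/6}\sum_{j\le P+N_+}\binom Mj.$$

*(b) Suppose $N_+\le\gamma P$ with $\gamma<1$, and put $\eta=(1-\gamma)/4$. If $\varepsilon$ is small enough in terms of $\gamma,\alpha_0,\sigma$, then $V_\varepsilon\le C_\gamma^P\varepsilon^{\eta P-1}$ for large $P$.*

Appendices C and D prove these statements. Part (a) holds because the states lie on a limited number of flat pieces, while the graph of $\psi$ is curved. Part (b) holds because nearly every example must be a support vector, so the added weights have to reproduce nearly every margin.

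The lower bounds now follow from Proposition 3. For Theorem 1, choose $\varepsilon$ in part (b) so that $C_\gamma\varepsilon^\eta\le1/(2C_2)$.

For Theorem 2, the sum in part (a) is at most $2^{kP}$. It is also at most $[e(1+k/(1+\gamma))]^{(1+\gamma)P}$. If it is at most $A^P$, then $\varepsilon=cA^{-6}$, with $c$ small, gives $V_\varepsilon\le C_2^{-P}$ for large $P$. The gap is then at least $cA^{-12}$. This proves the remaining claims of Theorem 2.

## IV. DISCUSSION

Transient neurons that know nothing about the stimulus can bring a max-margin learner arbitrarily close to the Bayes limit. They need not each carry much of the computation, but there must be one for every example, and replay is indispensable. The width requirement differs from the storage requirement studied in Ref. [1]. It persists even when the unexpanded network can fit the entire training set.

We can compare the attainable error with the large-$\beta$ result of Ref. [1]. At fixed amplitude and large $\alpha_0$, that result is $1-R^2\approx\pi(1+\sigma^2)/(2\alpha_0)$. Equation (2.4) and Jensen's inequality give

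$$1-q\sim\frac1{r(1)}\le\frac{\pi\sigma\sqrt{1+\sigma^2}}{2\alpha_0}.$$

At large load, the error in excess of the teacher's own is thus smaller by a factor of at least $\sqrt{1+\sigma^2}/\sigma$.

We expect a tuned slack SVM to recover much of this factor, since tuned standard losses come numerically close to the Bayes error for a noiseless teacher [6]. Our theorems determine what it takes to remove the remainder. They do not show that this remainder is numerically large, and we have not computed their constants or the exact optimum at $k=1$.

The constructions use knowledge of $\alpha_0$ and $\sigma$, structured activity, and a wide range of amplitudes. We do not propose them as biological circuits. The lower bounds use independence from the inputs, so they do not cover the deterministic sparse expansions of Ref. [1]. We leave open whether an input-dependent expansion can be Bayes optimal with one presentation per example.

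## APPENDIX A: EQUATIONS FOR THE BAYES STUDENT

We prove Lemma 1.

*Scalar properties.* The function $\chi$ satisfies $\chi(x)>\max(0,-x)$, $-1<\chi'<0$ and $\chi''>0$ [15]. It follows that $\chi(x)-x\chi'(x)>0$, so $\chi(tz)/t$ decreases in $t>0$. The factor $(1-p)/s_p$ also decreases. Hence $(1-p)r(p)/p$ decreases strictly from $\infty$ to $0$, and $q$ is unique.

Convexity of $\chi$ makes $r$ increasing. The sequence $q_0=0$, $q_{t+1}=r(q_t)/(1+r(q_t))$ therefore increases to $q$.

Write $g=g_q$. The map $\omega\mapsto u=\omega+(1-q)g(\omega)$ has derivative between $\sigma^2/s_q^2$ and $1$. Thus Eq. (3.1) has the unique solution $\psi(u)=g(\omega)$, and

$$\psi'=\frac{g'}{1+(1-q)g'},\qquad\psi''=\frac{g''}{(1+(1-q)g')^3}.$$

The Gaussian tail expansion gives $\chi''(x)\sim x^2\varphi(x)$ as $x\to\infty$ and $\chi''(x)\sim2|x|^{-3}$ as $x\to-\infty$. The stated bounds on $\psi$ follow.

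*Published results.* We use two facts. First, when the fixed point $q$ is unique,

$$\mathbb E|w^0-w^*|^2/N_0\to1-q$$

(Ref. [3], Theorems 1 and 2 and Eq. (8)). Second, consider the message passing iteration that starts at $w_0=0$, $a_{-1}=0$ and sets

$$\omega_t=Xw_t-(1-q_t)a_{t-1},\qquad a_t=g_{q_t}(\omega_t),\qquad w_{t+1}=\frac{X^Ta_t+r(q_t)w_t}{1+r(q_t)}.\tag{A1}$$

State evolution (Ref. [16] and Sec. 2.4 of Ref. [3]) gives the following limits in probability for fixed $t\ge1$. Both $|w_t|^2/N_0$ and $w_t\cdot w^0/N_0$ tend to $q_t$. The empirical law of $\omega_t$ converges in $W_2$ to the law with density $2\Phi(\omega/s_{q_t})$ relative to $\mathcal N(0,q_t)$.

*Stationarity.* The norm $\|w_t\|$ is bounded by a polynomial in $\|X\|_{\rm op}$, so the overlaps also converge in mean. Orthogonality of conditional expectation gives

$$\mathbb E|w_t-w^*|^2/N_0\to q-q_t.$$

Write $\approx$ when a difference vanishes in $\|\cdot\|$, in probability, as $N_0\to\infty$ and then $t\to\infty$. We have $w_t\approx w^*$, which proves the overlap claims. Equation (A1) then gives $X^Ta_t\approx w^*$.

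The map $a\mapsto g(Xw^*-(1-q)a)$ has Lipschitz constant at most $1/(1+\sigma^2)$ and fixed point $\psi(Xw^*)$. Each $a_t$ is the image of $a_{t-1}$ under this map, up to an error $\approx0$. Therefore $a_t\approx\psi(Xw^*)$, which proves Eq. (3.2). It also gives $Xw^*\approx\omega_t+(1-q)g(\omega_t)$, which proves the claim about $\nu$.

*Generalization error.* The posterior density is proportional to

$$e^{-|w|^2/2}\prod_\mu\Phi\big((Xw)_\mu/\sigma\big).$$

Its negative logarithm has Hessian at least the identity, so its covariance is at most the identity [17]. Hence $\mathbb E[(\bar w\cdot(w^0-w^*))^2]\le qN_0$. When $\bar w\ne0$, it follows that

$$R=\sqrt q-\frac{|\bar w-w^*|^2}{2\sqrt q\,N_0}+o(1).$$

Equation (2.3) now gives Eq. (3.3). When $\bar w=0$, both $1/2-E_{\rm Bayes}$ and $\lim\|w^*\|^2$ are positive constants, so Eq. (3.3) holds as well. ∎

## APPENDIX B: ERROR OF THE RANKED EXPANSION

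We prove Proposition 2, working on the event $\|X\|_{\rm op}\le2+\sqrt{\alpha_0}$.

*Rank weights.* Put $u=Xw^*$. Let $a^\circ_\mu=\theta_i$ if $u_\mu$ is the $i$th smallest margin in its block, and let $a^\circ_\mu=0$ for omitted examples.

Given the data, a block is a sample without replacement from the coordinates of $u$. Its law has density at most $1+o(1)$ relative to sampling with replacement. Its contribution to $|a^\circ-\psi(u)|^2$ is a continuous function of its margins with quadratic growth. Lemma 1 therefore gives

$$\mathbb E\big[\|a^\circ-\psi(u)\|^2\mid X\big]\le\frac{\sum_i\operatorname{Var}\psi(U_{(i)})+\int\psi^2d\nu}{B+1}+o(1).$$

Let $\nu_B,\nu_B'$ be the empirical laws of two independent samples of size $B$ from $\nu$. Then

$$\sum_i\operatorname{Var}U_{(i)}=\frac B2\,\mathbb EW_2^2(\nu_B,\nu_B').$$

For a law on the line with a finite fifth moment, $\mathbb EW_2^2(\nu_B,\nu)=O(B^{-1/2})$ (Ref. [18], Theorem 1). Since $\psi$ is Lipschitz,

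$$\mathbb E\big[\|a^\circ-\psi(u)\|^2\mid X\big]\le CB^{-1/2}+o(1).\tag{B1}$$

*The target objective.* At $w=\tau w^*$, the function $H_0$ has the subgradient $\tau(w^*-X^Ta)$, where

$$a_\mu=\frac{\rho(\mathbf 1-\tau u_{\rm block})}{\bar\theta}\,a^\circ_\mu\,\mathbf 1\{\tau u_\mu<1\}$$

and $a_\mu=0$ for omitted examples. The first factor differs from one by at most $\tau\max_{\rm block}|u_\mu|$, and the indicator by at most $\tau|u_\mu|$. Thus $\|a-a^\circ\|\le C_B\tau\|u\|$.

The function $H_0$ is 1-strongly convex. By Eq. (3.2), its minimizer $w^\circ$ obeys

$$\|w^\circ/\tau-w^*\|\le\|w^*-X^Ta\|\le C\|a^\circ-\psi(u)\|+C_B\tau+o(1).\tag{B2}$$

*Finite amplitudes.* Use the presentations of Sec. III B with $\delta\in(0,1)$. Multiply the activity of each output unit by $\sqrt{\bar\theta/\tau}$ and that of every other unit by $\delta^{-1/2}$. After these factors are absorbed into $v$, a block has cost

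$$\frac\tau{2\bar\theta}v_o^2+\frac\delta2\sum_{i\ne o}v_i^2$$

and constraints $y^\mu v_\mu\ge b_\mu$ and $y^h\ell(v)\ge\delta b_h$. Let $L_\delta(b)$ be its least cost.

There is a vector $v^\circ$ that vanishes on entry units and satisfies $|v^\circ|\le C_B$ and $y^h\ell(v^\circ)\ge1$ for every form $\ell$. To construct it, give each further unit the sign of its host's label, and let the magnitudes grow fast enough in order of creation.

Adding $\delta|b|v^\circ$ turns a solution of the exact rules into a solution of the perturbed rules, and conversely. The exact solutions exhibited in Sec. III B have norm at most $C_B|b|$. Hence the perturbed problem is feasible and has cost at most $\tau\rho(b)^2/(2\bar\theta)+C_B\delta|b|^2$. Conversely, every perturbed solution has $|v_o|\ge\rho(b)-C_B\delta|b|$. Therefore

$$\left|L_\delta(b)-\frac{\tau}{2\bar\theta}\rho(b)^2\right|\le C_B\delta|b|^2.\tag{B3}$$

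The student $\hat w$ minimizes $\frac12|w|^2+\sum_{\rm blocks}L_\delta$. Comparison with $w=0$ gives $\|\hat w\|,\|w^\circ\|\le C_B$. Strong convexity and Eq. (B3) then imply

$$\tfrac12|\hat w-w^\circ|^2\le H_0(\hat w)-H_0(w^\circ)\le C_B\delta P.\tag{B4}$$

Choose $\tau$, and then $\delta$, small enough in terms of $B$. Equations (B1), (B2) and (B4) give

$$\mathbb E\min\big(1,\|\hat w/\tau-w^*\|^2\big)\le CB^{-1/2}+o(1).$$

Since $\|\bar w-w^*\|\le2\|\hat w/\tau-w^*\|+o(1)$, Eq. (3.3) completes the proof. ∎

## APPENDIX C: THE VOLUME CRITERION

We prove Proposition 3. A ball of $\|\cdot\|$-radius $t$ in dimension $d\le2P$ has volume at most $C^Pt^d$. For $d=P$, its volume is at least $(ct)^P$.

### 1. Comparing two states

For any two states, the definitions give

$$\sum_l\lambda_le_l'=a\cdot u'+v\cdot v'-\kappa'\sum_\mu a_\mu\ge0,$$

with equality when the states coincide. This has three consequences. If $\kappa=\kappa'$, then

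$$\sum_l\lambda_le_l'+\sum_l\lambda_l'e_l+|v-v'|^2=-(a-a')\cdot(u-u').\tag{C1}$$

If $|v'|/\kappa'\le|v|/\kappa$, the Cauchy–Schwarz inequality gives

$$a\cdot u'\ge\kappa'\Big(\sum_\mu a_\mu-|v|^2/\kappa\Big)=\frac{\kappa'}\kappa\,a\cdot u.\tag{C2}$$

Finally, divide two normalized states by $\kappa$ and $\kappa'$ and apply Eq. (C1). This yields $qN_0(\kappa/\kappa'+\kappa'/\kappa)\le a\cdot u'+a'\cdot u$, so

$$\kappa/\kappa'\le C(\|a\|+\|a'\|).\tag{C3}$$

### 2. Counting states

Normalized states have $\|a\|\ge c$. Write $\hat a=a/\|a\|$. The next lemma adapts Minty's parametrization of monotone sets [19] to states of unknown scale. Its bound does not involve $M$ or $N_+$.

**Lemma 5.** *For $0<\varepsilon<1$, the normalized states split into at most $n_\varepsilon(C/\varepsilon)^P$ classes, on each of which $u$ and $\hat a$ vary by at most $C\varepsilon$. Here $n_\varepsilon$ depends only on $\varepsilon,\alpha_0,\sigma$.*

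*Proof.* Put the states with $\|a\|\ge\varepsilon^{-2}$ in one class. For the others, Eq. (C3) confines $\log\kappa$ to an interval of length at most $\log(C/\varepsilon^2)$. Split them so that $\log\kappa$ varies by at most $\varepsilon^2$ in each class.

Take two states in one class, ordered so that Eq. (C2) applies. Since $0<\langle\hat a,u\rangle\le\min(C_0,C/\|a\|)$, in either kind of class we have

$$\langle\hat a,u-u'\rangle\le(1-\kappa'/\kappa)\langle\hat a,u\rangle\le C\varepsilon^2.$$

Split each class into at most $(C/\varepsilon)^P$ parts on which $\omega=u-\hat a$ varies by at most $\varepsilon$. Within a part,

$$\tfrac12\|\hat a-\hat a'\|^2=\langle\hat a,\hat a-\hat a'\rangle\le|\langle\hat a,\omega-\omega'\rangle|+C\varepsilon^2.\tag{C4}$$

Suppose that $\hat a$ has diameter at most $d$ on a part. Fix one of its values $\hat a_0$. Subdivide the part into at most $C/\varepsilon$ pieces on which $\langle\hat a_0,\omega\rangle$ varies by at most $\varepsilon^2$. On each piece, the right side of Eq. (C4) is at most $d\varepsilon+C\varepsilon^2$. The new diameter is therefore at most $d/2+C\varepsilon$.

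Start from $d=2$ and repeat $\lceil\log_2(2/\varepsilon)\rceil$ times. The diameter becomes at most $C\varepsilon$, and the number of classes grows by a factor independent of $P$. The same diameter bound follows for $u=\omega+\hat a$. ∎

### 3. A nearly optimal student has $a\approx\psi(u)$

Let $\perp$ denote the component orthogonal to $w^0$. By Lemma 1, $|w^*_\perp|^2/N_0\to q-q^2>0$. For a suitable $c_0>0$, the conditions

$$\|w^*_\perp\|\ge2c_0,\qquad\|X\|_{\rm op}\le2+\sqrt{\alpha_0},\qquad\|w^*-X^T\psi(Xw^*)\|\le\varepsilon$$

thus hold with probability tending to one. Let $\mathcal G$ be the event that they hold and that $\|\bar w-w^*\|\le\varepsilon$. By Eq. (3.3), it suffices to prove $\Pr(\mathcal G)\to0$.

Take $\varepsilon_0\le c_0$. On $\mathcal G$ the normalized state (3.10) exists, and

$$\|X^T\psi(u)-\bar w\|\le C\varepsilon.\tag{C5}$$

Condition on $w^0$ and $Xw^0$. The restriction of $X$ to the orthogonal complement of $w^0$ still has independent $\mathcal N(0,1/N_0)$ entries. Choose an $\varepsilon$-net of size at most $(C/\varepsilon)^{N_0}$ in the set

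$$\{w:\ |w|^2=qN_0,\ \|w_\perp\|\ge c_0\}.$$

For $w$ in the net, let $\Pi$ project onto the orthogonal complement of $w^0$ and $w$. For fixed $u'$, fixed $n$ with $\|n\|=1$, and $t>0$, Gaussian density bounds give

$$\Pr(\|Xw-u'\|\le t)\le(Ct)^P,\qquad\Pr(\|\Pi X^Tn\|\le t)\le(Ct)^{N_0-2}.\tag{C6}$$

If $n\perp n'$, the vectors $Xw$, $\Pi X^Tn$ and $\Pi X^Tn'$ are independent.

On $\mathcal G$, pick a net point $w$ within $\varepsilon$ of $\bar w$. Equations (3.10) and (C5) give

$$\|Xw-u\|\le C\varepsilon,\qquad\|\Pi X^T\hat a\|\le C\varepsilon,\qquad\|\Pi X^T\psi(u)\|\le C\varepsilon.\tag{C7}$$

These bounds persist, with a larger $C$, when $(u,\hat a)$ is replaced by a fixed representative $(u',\hat a')$ of its class in Lemma 5.

Suppose that $\psi(u)$ is at distance at least $K\varepsilon$ from the line through $a$, where $K$ is a large constant. Decompose

$$\psi(u')=t\hat a'+dn,\qquad n\perp\hat a',\quad\|n\|=1.$$

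Then $|t|\le C$ and $d\ge K\varepsilon/2$, so Eq. (C7) forces $\|\Pi X^Tn\|\le C/K$. A union bound over net points and classes shows that this part of $\mathcal G$ has probability at most

$$n_\varepsilon(C/\varepsilon)^{P+N_0}(C\varepsilon)^P(C\varepsilon)^{N_0-2}(C/K)^{N_0-2}.$$

This tends to zero once $K$ is large enough, and the choice of $K$ does not depend on $\varepsilon$.

On the rest of $\mathcal G$, we have $\|\psi(u)-ta\|\le K\varepsilon$ for some scalar $t$. Applying $X^T$ and using Eqs. (3.10) and (C5) gives $|t-1|\le C\varepsilon$. For small $\varepsilon_0$ this implies $\|a\|\le C$ and $\|a-\psi(u)\|\le C_1\varepsilon$. Thus $u\in T_\varepsilon$.

### 4. A small set of margins is missed

A maximal $\varepsilon$-separated subset of $T_\varepsilon$ has at most $(C/\varepsilon)^PV_\varepsilon$ points. Each such point $u'$ has $\|\psi(u')\|\ge c$, because at least half of its coordinates lie in $[-2C_0,2C_0]$.

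On $\mathcal G\cap\{u\in T_\varepsilon\}$, the first and third bounds in Eq. (C7) hold for one of these points. Equation (C6) gives

$$\Pr(\mathcal G,\ u\in T_\varepsilon)\le V_\varepsilon(C/\varepsilon)^{P+N_0}(C\varepsilon)^{P+N_0-2}\le\varepsilon^{-2}C^PV_\varepsilon.$$

Take $C_2$ to be twice this last constant $C$. Then $V_\varepsilon\le C_2^{-P}$ implies $\Pr(\mathcal G)\to0$. Every estimate was uniform over expansions. ∎

## APPENDIX D: THE TWO VOLUME BOUNDS

### 1. Limited replay

We prove Lemma 4(a). By Carathéodory's theorem for cones, the multipliers of a state can be replaced by multipliers supported on at most $P+N_+$ of the same presentations, without changing $(a,v)$.

Fix such a support $S$. The equations $e_l=0$ for $l\in S$ and $\lambda_l=0$ for $l\notin S$ confine $(u,a,\kappa)$ to a linear space. On this space the map $(u,a,\kappa)\mapsto(u-a,\kappa)$ is injective. Indeed, $u=a$ and $\kappa=0$ imply

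$$0=\sum_l\lambda_le_l=|u|^2+|v|^2.$$

Hence $(u,a)$ lies in a subspace $\Lambda_S\subset\mathbb R^{2P}$ of dimension at most $P+1$.

The $\varepsilon$-neighborhood of $T_\varepsilon$ is covered by the sets

$$A_S=\{u:\ \|u\|\le C,\ \operatorname{dist}((u,\psi(u)),\Lambda_S)\le C\varepsilon\}.$$

To bound their volumes, consider the planar map

$$F(t,t')=\big(t+t',\ \psi(t)+\psi(t')\big).$$

Strict convexity makes $F$ at most two-to-one. By Lemma 1, its Jacobian satisfies

$$J(t,t')=|\psi'(t)-\psi'(t')|\ge c|t-t'|e^{-C(t^2+t'^2)}.$$

Apply $F$ coordinatewise to $A_S\times A_S$. The image lies in a ball of radius $C$ and within $C\varepsilon$ of $\Lambda_S$, so it has volume at most $C^P\varepsilon^{P-1}$. With $\mathcal J=\prod_\mu J(u_\mu,u_\mu')$, the change of variables formula gives

$$\int_{A_S\times A_S}\mathcal J\le C^P\varepsilon^{P-1}.$$

For a sufficiently large constant $K$, we also have

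$$\int_{A_S\times A_S}\mathcal J^{-1/2}\le e^{CKP}\left(\iint e^{-K(t^2+t'^2)}J^{-1/2}\,dt\,dt'\right)^P\le C^P.$$

Hölder's inequality yields

$$\operatorname{vol}(A_S)^2\le\Big(\int\mathcal J\Big)^{1/3}\Big(\int\mathcal J^{-1/2}\Big)^{2/3}\le C^P\varepsilon^{(P-1)/3}.$$

Summing over $S$ proves part (a). ∎

### 2. Limited width

We prove Lemma 4(b). Put $\delta=\sqrt\varepsilon$. The states that define $T_\varepsilon$ have $\|a\|\le C$, so Eq. (C3) confines $\log\kappa$ to an interval of bounded length. Split these states into at most $(C/\delta)^{P+1}$ classes on which $u$ and $\log\kappa$ vary by at most $\delta$. Then $a$ varies by at most $C\delta$ on each class.

Fix a reference state $(u,\kappa,\lambda)$ in a class, and let $(u',\kappa',\lambda')$ be any member of the same class. Multiply the latter by $\kappa/\kappa'=1+O(\delta)$ and apply Eq. (C1). This gives

$$\sum_l\lambda_le_l'\le C\delta^2P.$$

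For each $\mu$ with $a_\mu>0$, define

$$\bar\zeta_\mu=\frac1{a_\mu}\sum_{l:\mu_l=\mu}\lambda_l\zeta_l,\qquad d_\mu=u_\mu'+\bar\zeta_\mu\cdot v'-\kappa'.$$

The vectors $\bar\zeta_\mu$ depend only on the reference state. Each $d_\mu$ is an average of the nonnegative numbers $e_l'$, and $\sum_\mu a_\mu d_\mu\le C\delta^2P$.

We apply Markov's inequality three times.

1. Since $\|u\|\le C_0$, all but $\eta P/2$ indices have $\psi(u_\mu)\ge2c_\gamma$.
2. For small $\varepsilon$, all but $\eta P/2$ indices have $|a_\mu-\psi(u_\mu)|\le c_\gamma$.
3. Among the indices that satisfy both conditions, all but $\eta P$ have $d_\mu\le C_\gamma\delta^2$.

We obtain a set $I$ of at least $(1-2\eta)P$ indices on which

$$|u_\mu'-(\kappa'-\bar\zeta_\mu\cdot v')|\le C_\gamma\delta^2.$$

As $(\kappa',v')$ varies, the vectors $(\kappa'-\bar\zeta_\mu\cdot v')_{\mu\in I}$ span at most $N_++1$ dimensions. Hence $u'$ lies within $C_\gamma\delta^2$ of a subspace of $\mathbb R^P$ determined by the class and $I$. Its codimension is at least

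$$(1-2\eta-\gamma)P-1=2\eta P-1.$$

The vector $u'$ also lies within $\delta$ of $u$. For a given class and set $I$, the $\varepsilon$-neighborhood of all such $u'$ therefore has volume at most $C_\gamma^P\delta^{P+2\eta P-1}$. Summing over classes and over the at most $2^P$ sets $I$ gives

$$V_\varepsilon\le C_\gamma^P\delta^{2\eta P-2}=C_\gamma^P\varepsilon^{\eta P-1}.$$

This proves part (b). ∎
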